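\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newcommand{\name}{\texttt{AGNNCert}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{\Large\bf Certification by Deletion: A Short Proof of the {\name} Guarantees\\ for Graph Neural Networks against Arbitrary Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\name} (Li and Wang, 2025) hashes a graph into subgraphs, lets a graph neural network (GNN) vote on them, and certifies that the winning label survives a bounded mix of edge, node, and node feature perturbations. Its proof 1) treats three attack types separately under each of two graph divisions; 2) needs a further case analysis for edges under the node-centric division; and 3) adds up the resulting bounds.

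We give a proof that analyzes a single operation, deletion. Once everything the attacker touched is deleted, the clean and perturbed graphs coincide, and this deletion disturbs few votes. Both guarantees follow in a few lines, for node and graph classification, with the original certified perturbation sizes. We make explicit two conditions that the original statements omit: a target node keeps its own feature, and edge-centric graph classification discards isolated nodes. We show that the statements are false if either condition is dropped.
\end{abstract}

\section{Introduction}

GNNs~\cite{kipf,gilmer} are a standard tool for labeling nodes and graphs, yet a few edits to the input can change their output~\cite{zugner}. A certified defense comes with a proof that no attack within a given budget succeeds. {\name}~\cite{agnn} provides such a certificate against an attacker who edits edges, nodes, and node features at once. It splits the graph into $T$ subgraphs by an edge-centric or a node-centric rule and returns the plurality of the $T$ predictions. Its main result \cite[Theorems 6 and 11]{agnn} is that this label cannot change while the perturbation size is at most half the vote margin, adjusted for ties.

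The proof in \cite{agnn}, which is the simplest we know of, is organized by attack type. This has three costs.
\begin{enumerate}[leftmargin=*]
\item It needs six bounds, one per attack type and division (Theorems 2--4 and 7--9 there). Node deletion and feature manipulation are left as analogues of node injection.
\item Under the node-centric division one edge can lie in two subgraphs. Showing that it alters only one vote takes cases on the hash values of its endpoints, the position of the target, and the task.
\item The bounds must be combined for mixed attacks (Theorems 5 and 10 there). This implicitly passes through partly attacked graphs, in an order that matters: injecting edges first can raise the edge-centric cost of a feature change.
\end{enumerate}

\head{Our work:} We compare the clean graph $G$ and the perturbed graph $G'$ through a common subgraph.
\begin{itemize}[leftmargin=*]
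\item \textbf{Step I: Find the deletions that a vote ignores} (Theorem~\ref{thm:delete}). This is the only step that involves the GNN, and it involves no attacker.
\item \textbf{Step II: Delete the attack from both graphs.} What remains is one graph $H$, and for all but a few $i$ the $i$-th vote $f_i$ satisfies $f_i(G)=f_i(H)=f_i(G')$.
\item \textbf{Step III: Compare with the vote margin} (Theorem~\ref{thm:vote}). This step is standard~\cite{dpa}.
\end{itemize}

\head{Edge-centric graph division:} We delete the edges counted in the budget. The manipulated nodes become isolated and are then deleted at no cost (Theorem~\ref{thm:edge}).

\head{Node-centric graph division:} We delete the manipulated nodes and one endpoint of each manipulated edge. Edge attacks thus need no analysis of their own (Theorem~\ref{thm:node}).

\head{Contributions:}
\begin{itemize}[leftmargin=*]
\item We give a self-contained proof in which one deletion rule replaces the six bounds and their combination.
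\item We identify two conditions missing from the original statements, with a counterexample for each.
\item The proof also yields a stronger node-centric certificate, in which manipulated edges are charged by the size of a vertex cover.
\end{itemize}

\section{Background and Problem Definition}

\subsection{Graph Neural Network (GNN)}

A graph $G=(\V,\E,\X)$ is finite, simple, and undirected, and each node $u$ has a fixed identifier and a feature $\X_u$. For a set $S$ of edges or of nodes, $G-S$ is obtained by deleting those members of $S$ that occur in $G$. A deleted node takes its feature and incident edges with it.

Messages travel along arcs, and an edge $\{u,w\}$ supplies the two arcs $u\to w$ and $w\to u$. A $K$-layer GNN computes
\begin{equation}\label{eq:mp}
\bm h_w^{(0)}=\X_w,\qquad
\bm h_w^{(k)}=\phi_k\Big(\bm h_w^{(k-1)},\ \{\!\{\bm h_u^{(k-1)}:u\to w\}\!\}\Big),\quad k=1,\dots,K,
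\end{equation}
where the $\phi_k$ are arbitrary functions and $\{\!\{\cdot\}\!\}$ is a multiset. This includes the model of \cite[Eq.~(1)]{agnn}. The labels are $1,\dots,C$, with $C\ge2$.

\head{Node classification:} The classifier $f$ labels a fixed target $v$ by a function of $\bm h_v^{(K)}$.

\head{Graph classification:} The classifier $f$ may be any deterministic function of its input graph, which may be empty. Every node counts as a non-target node.

\subsection{Adversarial Attacks on GNNs}

The attacker produces $G'$ from $G$ by any combination of the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Edge manipulation:} inject edges $\E_+$ and delete edges $\E_-$.
\item \textbf{Node manipulation:} inject new nodes $\V_+$, with arbitrary features and incident edges $\E_{\V_+}$, and delete nodes $\V_-$, with their incident edges $\E_{\V_-}$.
\item \textbf{Node feature manipulation:} overwrite the features of nodes $\V_r$. The edges of $G$ that meet $\V_r$ form the set $\E_{\V_r}$.
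\end{itemize}
Put $F=\E_+\cup\E_-$ and $W=\V_+\cup\V_-\cup\V_r$. Every change concerns an edge of $F$, a node of $W$, or an edge at such a node, so
\begin{equation}\label{eq:common}
G-F-W=G'-F-W.
\end{equation}
The two perturbation sizes of \cite{agnn} are
\[
m=|\E_+|+|\E_-|+|\E_{\V_+}|+|\E_{\V_-}|+|\E_{\V_r}|,\qquad
\bar m=|\E_+|+|\E_-|+|\V_+|+|\V_-|+|\V_r|.
\]

\subsection{Voting based Certified Defense}

A hash function gives each possible edge $e$ an index $i_e$, and each possible node $u$ an index $i_u$, in $\{1,\dots,T\}$. An index depends only on the identifiers of that edge or node. The $i$-th subgraph $G_i$ has all nodes and features of $G$, and the following arcs.
\begin{itemize}[leftmargin=*]
\item \textbf{Edge-centric division:} both arcs of every edge $e$ with $i_e=i$.
\item \textbf{Node-centric division:} every arc $u\to w$ with $i_u=i$. For graph classification, the nodes of index other than $i$ are then discarded, and each remaining node is given an arc to one auxiliary node of feature zero.
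\end{itemize}
The vote $f_i(G)$ is the label that $f$ returns on this subgraph. Let $c_y$ be the number of votes for $y$, and rank the labels by $c_y$, with ties favoring the smaller label. Let $y_a$ and $y_b$ be the first and second labels. The voting classifier and its certified perturbation size are
\[
\bar f(G)=y_a,\qquad M=\tfrac12\big(c_{y_a}-c_{y_b}-\mathbb I(y_a>y_b)\big).
\]
Perturbation sizes are integers, so it makes no difference whether $M$ is rounded down.

\subsection{Problem Statement}

\head{Goal:} Prove that $\bar f(G')=\bar f(G)$ if $m\le M$ under the edge-centric division, and if $\bar m\le M$ under the node-centric division, for both tasks and for every $f$, $T$, and hash function.

\head{Conditions:} The text of \cite{agnn} asserts this without qualification. In that form it is false (Section~\ref{sec:discussion}), and we use the following two corrections.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
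\item In node classification, $v\notin W$: the target is still present and keeps its feature. Its edges may be manipulated freely.
\item In edge-centric graph classification, the isolated nodes of each subgraph are discarded before $f$ is applied. The follow-up work~\cite{pgnn} already includes this step.
\end{enumerate}
Node-centric graph classification needs no correction.

\section{Our Deletion-based Proof}

\subsection{Overview}

We use two facts. The first is the margin argument of Levine and Feizi~\cite{dpa}, with the tie-breaking rule absorbed into a score.

\begin{theorem}[Stability of the Plurality]\label{thm:vote}
If $f_i(G)\ne f_i(G')$ for at most $M$ indices $i$, then $\bar f(G')=\bar f(G)$.
\end{theorem}
\begin{proof}
The ranking of the labels is their order by the score $s_y=c_y-y/C$. Since $(y_a-y_b)/C<\mathbb I(y_a>y_b)$, the label $y_a$ leads every other label by at least $s_{y_a}-s_{y_b}>2M$. Each score moves by at most $M$, so $y_a$ stays first.
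\end{proof}

The second fact concerns a single graph.

\begin{theorem}[Invariance of a Vote under Deletion]\label{thm:delete}
For every graph $H$, the vote $f_i(H)$ is unchanged by deleting
\begin{enumerate}[label=(\alph*),nosep]
\item under the edge-centric division, an edge of index other than $i$ or an isolated non-target node;
\item under the node-centric division, a non-target node of index other than $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Such an edge does not occur in $H_i$. Such a node $u$ has no outgoing arc in $H_i$, so its deletion removes only $u$ and its incoming arcs from $H_i$. In graph classification, these are discarded anyway before $f$ is applied. In node classification, every other node keeps its feature and its incoming arcs, none of which comes from $u$. The recursion~\eqref{eq:mp} on the other nodes is therefore the same, and so is $\bm h_v^{(K)}$.
\end{proof}

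\subsection{Edge-Centric Graph Division}

\begin{theorem}[Edge-Centric Guarantee]\label{thm:edge}
Under the edge-centric division, with (C1) and (C2), at most $m$ votes differ between $G$ and $G'$. Hence $\bar f(G')=\bar f(G)$ whenever $m\le M$.
\end{theorem}
\begin{proof}
Let $D=F\cup\E_{\V_+}\cup\E_{\V_-}\cup\E_{\V_r}$, so $|D|\le m$. This set contains every injected edge and every edge of $G$ that meets $W$. Thus no edge of $G-D$ or $G'-D$ meets $W$. If $i$ is not the index of an edge of $D$, then Theorem~\ref{thm:delete}(a) and~\eqref{eq:common} give
\[
f_i(G)=f_i(G-D-W)=f_i(G'-D-W)=f_i(G').
\]
At most $m$ indices were excluded. Now apply Theorem~\ref{thm:vote}.
\end{proof}

\noindent\emph{Remark:} If only edges are manipulated, then $W=\emptyset$, no node is deleted, and the proof works without (C2). This recovers the edge certificate of GNNCert~\cite{gnncert}.

\subsection{Node-Centric Graph Division}

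\begin{theorem}[Node-Centric Guarantee]\label{thm:node}
Under the node-centric division, with (C1), at most $\bar m$ votes differ between $G$ and $G'$. Hence $\bar f(G')=\bar f(G)$ whenever $\bar m\le M$.
\end{theorem}
\begin{proof}
Let $U$ consist of $W$ and one non-target endpoint of each edge of $F$, so $|U|\le\bar m$. Deleting $U$ removes both $W$ and $F$. If $i$ is not the index of a node of $U$, then Theorem~\ref{thm:delete}(b) and~\eqref{eq:common} give
\[
f_i(G)=f_i(G-U)=f_i(G'-U)=f_i(G').
\]
At most $\bar m$ indices were excluded. Now apply Theorem~\ref{thm:vote}.
\end{proof}

\noindent\emph{Remark:} The proof works for any set $U$ of non-target nodes that contains $W$ and meets every edge of $F$. So $\bar m$ may be replaced by the least size of such a set. For example, overwriting the feature of a non-target node and injecting or deleting $k$ edges at it costs $1$, whereas $\bar m=k+1$.

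\section{Discussions and Limitations}\label{sec:discussion}

The proof is complete, and this section explains the two conditions. In both counterexamples, take any hash function and any $T\ge2$. Let $f$ be a graph convolutional network with identity weights on nonnegative features in $\mathbb R^2$, so that an isolated node is represented by its own feature. The label is the position of the larger coordinate of $\bm h_v^{(K)}$ for node classification, and of the average representation for graph classification.

\head{The guarantees fail without (C1):} Let $G$ be the single node $v$ with feature $(1,0)$. Under either division all votes go to label~1, so $M=T/2\ge1$. Overwriting the feature with $(0,1)$ has $m=0$ and $\bar m=1$, yet moves all votes to label~2.

The failure is not confined to edgeless graphs. For any GNN, let $g(x)$ be the label of a lone node with feature $x$, and suppose $g$ is not constant. A target of degree $d$ has incoming arcs in at most $d$ subgraphs, so at least $T-d$ votes equal $g(\X_v)$. If $T\ge4d+3$, then $M\ge(T-2d-1)/2\ge d+1$. Replacing $\X_v$ by an $x$ with $g(x)\ne g(\X_v)$ changes the winner, although $m=d$ and $\bar m=1$.

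\head{The edge-centric guarantee fails without (C2):} Let $G$ consist of two isolated nodes with features $(2,0)$ and $(0,1)$. If isolated nodes are kept, every subgraph equals $G$ and votes for label~1. Each of the following attacks has $m=0$ and moves all votes to label~2: deleting the first node, overwriting its feature with $(0,1)$, or injecting an isolated node with feature $(0,2)$.

\head{Covering the target's own feature:} A small change to the defense allows $v\in\V_r$ with the same perturbation sizes. Following the ablation idea of~\cite{scholten}, replace $\X_v$ by zero in $G_i$ whenever $v$ is isolated in $G_i$ (edge-centric) or $i_v\ne i$ (node-centric). The deletions in Theorem~\ref{thm:delete} do not affect whether $v$ is masked in the $i$-th subgraph, so that theorem still holds.

For $v\in\V_r$, repeat the proofs of Theorems~\ref{thm:edge} and~\ref{thm:node} with the same excluded indices, but leave $v$ undeleted. The two reduced graphs differ only in the feature of $v$. In the edge-centric case, $v$ is isolated in both, so this feature is always masked. In the node-centric case, it is masked unless $i=i_v$, and this index is excluded because $v\in U$. Both guarantees follow. Masking changes the clean votes and may cost much accuracy at targets of low degree; we have not evaluated it.

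\section{Related Work}

\head{Voting-based certified defenses:} Hashing into parts, voting, and the margin bound of Theorem~\ref{thm:vote} appear in Deep Partition Aggregation~\cite{dpa}, which also views a modification as a removal followed by an insertion. Breaking ties by a fractional score is a standard device. GNNCert~\cite{gnncert} applies hashing and voting to graph classification. The defense and the guarantees proved here are those of Li and Wang~\cite{agnn}, and PGNNCert~\cite{pgnn} carries their proof outline over to poisoning. Gosch et al.~\cite{gosch} state a voting theorem for general structured data and apply it to edge and label poisoning. It takes as input a bound on the number of affected parts, which is the role of Theorems~\ref{thm:edge} and~\ref{thm:node} here. They also observe that a GNN on very sparse parts behaves like a feature-only classifier, the effect behind our degree-$d$ counterexample.

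\head{Message passing and node deletion:} That a node without outgoing arcs cannot influence other nodes is the key observation of~\cite{agnn}. An earlier form is the message-interception lemma of Scholten et al.~\cite[Lemma 1]{scholten}, which explicitly excludes the target from the perturbed nodes. Comparing graphs by removing nodes together with their edges is familiar from node differential privacy~\cite{knrs}. What we add is to apply the observation to deletions only, on both graphs at once, and to remove a manipulated edge through an endpoint.

\section{Conclusion}

The {\name} guarantees follow from one comparison: the clean and perturbed graphs reduce to the same subgraph, and all but $m$ (or $\bar m$) votes ignore the reduction. This covers every mix of attack types in a single step, keeps the original certified perturbation sizes, and shows where the conditions on the target and on isolated nodes are needed.

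\end{document}
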